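# Checking Counterfactual Causality for Reachability and Safety by Local Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of states is a counterfactual cause for an effect seen on an execution if the set can be avoided and the effect disappears on all closest executions that avoid it. Parreaux, Piribauer and Baier proved that this can be checked in polynomial time for finite executions of finite transition systems, for reachability and safety effects, and for the prefix, Hamming and Levenshtein distances. They use a separate construction for each distance. This paper gives one short proof for all of them, consisting of a two-step local improvement algorithm and an exchange property of the distances. The theorem then extends to lasso-shaped executions.

A separate section concerns their results on two-player games. It reproves the polynomial-time bound for the Hausdorff prefix distance and obtains the hardness results on minimal explanations from a single reduction. This reduction also shows that causality for the Hamming strategy distance is NP-hard in acyclic games whose plays may end outside the target. The polynomial-time bound stated for that case therefore cannot hold unless P = NP.

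## 1 Introduction

A counterexample returned by a model checker shows that a system can fail, but not which of its steps matter for the failure. Counterfactual reasoning addresses this question. Following Stalnaker and Lewis [12, 9], one considers the scenarios in which a suspected cause is absent and asks whether the effect is also absent in those most similar to the actual one. Groce et al. [6] applied this idea to programs, measuring similarity by a distance between executions.

**Counterfactual causality in transition systems.** Parreaux, Piribauer and Baier [11] study causes that are sets of states and effects that are reachability or safety properties. Their main result, stated in four parts [11, Thms. 4, 5, 7, 8], is that causality can be checked in polynomial time for the prefix, Hamming, generalized Hamming and Levenshtein distances.

The difficulty lies in finding a closest execution among possibly infinitely many. It is not enough to remember one best continuation for each state.

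**Example 1.** Suppose the observed trace is $abcd$, and a state $t$ has two maximal paths, with traces $xcd$ and $xd$. Count differing positions, including those present in only one word. If $t$ is entered after reading $a$, the two continuations give distances $1$ and $3$. If it is entered after reading $ab$, they give $3$ and $1$. The best continuation depends on the past, but only through the suffix of the observed trace that remains to be matched, here $bcd$ or $cd$. ⌟

We therefore store one path for each state and each suffix, and improve the stored paths for as long as possible.

**Contributions.**

- We prove the four theorems by one algorithm and one correctness argument (Sec. 3.2). No auxiliary transition system is built, and no shortest-path or model-checking result is used. The only subroutines are graph search and the evaluation of the distance between two words.
- We deduce the same bound when the observed execution is a lasso, a case left open in [11, Sec. 5].
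- In games, we reprove the bound for the Hausdorff prefix distance (Sec. 4.1) and give one reduction for the hardness results on explanations (Sec. 4.2). If plays may end outside the target, as in [11, Fig. 2], the reduction shows that each of [11, Thms. 13, 22] would imply P = NP.

The proof of the main theorem does not depend on Section 4.

**Related work.** The closest earlier technique is the computation of the edit distance between a word and a regular language. Wagner [13] solved this by dynamic programming over positions and automaton states. Mohri [10] and Allauzen and Mohri [1] express it as a shortest-path problem in a composition of weighted transducers. Our table has the same index set as theirs.

The improvement loop follows the relaxation scheme of Ford and Bellman [3, 2]. The exchange property is a form of the monotonicity that underlies dynamic programming [8]. Deciding causality by comparing two minima already occurs in [11, Thm. 5]. What we add is the observation that relaxing actual paths, judged by the distance itself, makes the distance-specific constructions and their correctness proofs unnecessary.

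In games, finding a winning strategy with few changes to a given one is known as strategy repair. Gaillard, Patrizi and Perelli [4] proved it NP-complete, and the idea of reducing from vertex cover is theirs.

## 2 Preliminaries

*Transition systems.* A transition system $\mathcal T=(S,s_{\mathit{init}},\to,L)$ has a finite state set $S$, an initial state, a transition relation and a labeling $L$ of the states by letters. A state without successors is *terminal*. Paths may start in any state. A path is *maximal* if it is infinite or ends in a terminal state, and an *execution* is a maximal path from $s_{\mathit{init}}$. The *trace* $L(\rho)$ of a path $\rho$ is its sequence of labels.

A *lasso* is an infinite path $xy^\omega$, stored as the pair $(x,y)$. A finite path is *simple* if it repeats no state, and a lasso is simple if $xy$ is. A path satisfies $\lozenge E$ if it visits the set $E$, and $\Box\neg E$ otherwise. The empty word is written $\varepsilon$ and counts as a suffix of every finite word.

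*Reachability games* (used only in Section 4). A game is a finite directed graph with an initial vertex. Each vertex is a terminal *target* or belongs to one of the players $\mathsf{Reach}$ and $\mathsf{Safe}$. A *play* is a maximal path from the initial vertex. It is won by $\mathsf{Reach}$ if it ends in a target and by $\mathsf{Safe}$ otherwise. As in [11, Fig. 2 and Ex. 15], a terminal vertex need not be a target. Without this convention, $\mathsf{Reach}$ would win every play of an acyclic game.

All strategies are memoryless and deterministic: a strategy $\sigma$ selects a successor at each non-terminal vertex of its player. The plays that respect these choices are the *$\sigma$-plays*, and $\sigma$ is *winning* if its player wins all of them. The vertices from which a player can force a visit to a given set, or can avoid it, are computable in polynomial time, and memoryless strategies suffice for both objectives [5].

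## 3 Counterfactual causes in transition systems

We recall the definition (Sec. 3.1), prove the main theorem (Sec. 3.2), and compare the proof with earlier ones (Sec. 3.3).

### 3.1 Definition

Throughout this section, $E$ is a set of terminal states, $C$ is a set of states disjoint from $E$, and the effect $\Phi$ is $\lozenge E$ or $\Box\neg E$.

**Definition 2** ([11, Def. 2]). Let $\pi$ be an execution that visits $C$ and satisfies $\Phi$. The set $C$ is a *$d$-counterfactual cause for $\Phi$ on $\pi$* if

1. some execution avoids $C$, and
2. among the executions avoiding $C$, all those at minimal $d$-distance from $\pi$ violate $\Phi$.

We define the distances on words. A path used as an argument of a distance stands for its trace.

*Prefix distance.* We put $d_{\mathit{pref}}(u,v)=2^{-\ell}$, where $\ell$ is the length of the longest common prefix of $u$ and $v$. One may instead assign distance $0$ to equal finite words; the proofs in this section hold for both conventions. The variant that compares states instead of labels is obtained by giving each state its own label.

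*Hamming distance.* The value $d_{\mathit{Hamm}}(u,v)$ is the number of positions at which $u$ and $v$ differ, where a position present in only one word counts as a difference. This is the generalized Hamming distance of [11]. On words of equal length it is the ordinary one.

*Levenshtein distance.* An *edit sequence* for $u$ and $v$ is a sequence of pairs $(a,b)\ne(\varepsilon,\varepsilon)$, each component a letter or $\varepsilon$, whose first components concatenate to $u$ and whose second components concatenate to $v$. Its weight is the number of pairs with $a\neq b$. The least such weight is $d_{\mathit{Lev}}(u,v)$.

From now on, $d$ is any of these three distances. For a finite word $u$, the definitions give:

- $d_{\mathit{pref}}(u,v)$ lies in $\{1,2^{-1},\dots,2^{-|u|},0\}$.
- $d_{\mathit{Hamm}}(u,v)$ and $d_{\mathit{Lev}}(u,v)$ lie in $\{0,\dots,|u|+|v|\}$ if $v$ is finite, and equal $\infty$ otherwise.

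The distance from $u$ to a finite path or a lasso is computable in polynomial time. This is immediate except for $d_{\mathit{Lev}}$ on finite words. There, distinguishing the first pair of an edit sequence gives the usual recurrence on suffixes [14]: $d_{\mathit{Lev}}(u,\varepsilon)=d_{\mathit{Lev}}(\varepsilon,u)=|u|$ and
$$d_{\mathit{Lev}}(au,bv)=\min\{[a\neq b]+d_{\mathit{Lev}}(u,v),\ 1+d_{\mathit{Lev}}(u,bv),\ 1+d_{\mathit{Lev}}(au,v)\}.$$

### 3.2 Checking counterfactual causality

**Theorem 3** ([11, Thms. 4, 5, 7, 8]). *Let $d\in\{d_{\mathit{pref}},d_{\mathit{Hamm}},d_{\mathit{Lev}}\}$. Given $\mathcal T$, $E$, $C$ and $\Phi$ as above, and a finite execution $\pi$ that visits $C$ and satisfies $\Phi$, one can decide in polynomial time whether $C$ is a $d$-counterfactual cause for $\Phi$ on $\pi$.*

The proof rests on the fact that the tail of a word can be exchanged for any tail that is at least as close to a suitable suffix of the reference word.

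**Lemma 4** (Exchange). *For every finite word $u$, letter $b$ and word $v$, there is a suffix $u'$ of $u$ such that, for all words $v'$,*
$$d(u',v')\le d(u',v)\quad\Longrightarrow\quad d(u,bv')\le d(u,bv).$$
*If $d=d_{\mathit{pref}}$ and $u\ne\varepsilon$, then $u'$ can be chosen shorter than $u$.*

*Proof.* For the prefix and Hamming distances, let $u'$ be $u$ without its first letter, with $u'=\varepsilon$ if $u=\varepsilon$. For every word $z$, the value $d(u,bz)$ is as follows.

| | $u$ starts with $b$ | otherwise |
|---|---|---|
| $d_{\mathit{pref}}$ | $d(u',z)/2$ | $1$ |
| $d_{\mathit{Hamm}}$ | $d(u',z)$ | $d(u',z)+1$ |

Each entry is a non-decreasing function of $d(u',z)$, as required.

For the Levenshtein distance, cut an optimal edit sequence for $u$ and $bv$ just after the pair that supplies the first letter of $bv$. The second part is an edit sequence for some suffix $u'$ of $u$ and for $v$, so its weight is at least $d(u',v)$. If $d(u',v')\le d(u',v)$, replace that part by an optimal edit sequence for $u'$ and $v'$. The result is an edit sequence for $u$ and $bv'$ of weight at most $d(u,bv)$. ∎

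**Proposition 5.** *Given $\mathcal T$, $E$, $C$, a property $\Psi\in\{\lozenge E,\Box\neg E\}$ and a finite word $w$, one can decide in polynomial time whether some execution avoids $C$ and satisfies $\Psi$, and if so compute such an execution at minimal $d$-distance from $w$.*

*Proof.* Call a maximal path *admissible* if it avoids $C$ and satisfies $\Psi$. Let $A$ be the set of states in which an admissible path starts. If $s\in A$, $s\to t$ and $\rho$ starts in $t$, then $s\rho$ is admissible exactly when $\rho$ is, because $s$ lies neither in $C$ nor in $E$.

The algorithm keeps a path $R[s,u]$ for each $s\in A$ and each suffix $u$ of $w$.

> 1. Initialize $R[s,u]$ with any simple admissible path from $s$: a finite one if possible, and a lasso otherwise.
> 2. While there are $s,t\in A$ with $s\to t$ and suffixes $u,u'$ of $w$ such that $d(u,\,s\,R[t,u'])<d(u,\,R[s,u])$, replace $R[s,u]$ by $s\,R[t,u']$.

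At all times, $R[s,u]$ is an admissible path from $s$. We return $R[s_{\mathit{init}},w]$ if $s_{\mathit{init}}\in A$, and otherwise report that no suitable execution exists.

*Running time.* The set $A$ and the initial entries are found by graph search outside $C$. For $\lozenge E$, search for a state of $E$. For $\Box\neg E$, search for a terminal state of $\mathcal T$ not in $E$ and, failing that, for a cycle.

Each entry is replaced at most $|w|+|S|$ times. For the prefix distance, this holds because at most $|w|+2$ values are possible. For the other two distances, a finite initial entry has an integer distance of at most $|w|+|S|$. If the initial entry is infinite, then all admissible paths from $s$ have distance $\infty$, and it is never replaced.

The loop thus makes polynomially many replacements. Each increases the largest size of an entry by at most one, so every test of the loop condition takes polynomial time.

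*Optimality.* Consider the final table. Call a pair $(u,\rho)$ *bad* if $u$ is a suffix of $w$, $\rho$ is an admissible path from some state $s$, and $d(u,\rho)<d(u,R[s,u])$. Suppose a bad pair exists. Choose one with $u$ shortest and, subject to this, with $\rho$ shortest, where length $\infty$ is allowed.

The state $s$ is not terminal, since a terminal state has only one path. So $\rho=s\rho'$ for an admissible path $\rho'$ from a successor $t$ of $s$. Let $u'$ be the suffix that Lemma 4 provides for $u$, $L(s)$ and $L(\rho')$. The pair $(u',\rho')$ is smaller than $(u,\rho)$:

- For the prefix distance, all paths have distance $1$ from $\varepsilon$. Hence $u\neq\varepsilon$, and $u'$ is shorter than $u$.
- For the other distances, $d(u,\rho)<\infty$, so $\rho$ is finite. Hence $\rho'$ is shorter than $\rho$, and $u'$ is no longer than $u$.

Therefore $(u',\rho')$ is not bad, which means $d(u',R[t,u'])\le d(u',\rho')$. Lemma 4 gives
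$$d(u,\,s\,R[t,u'])\;\le\; d(u,\rho)\;<\;d(u,R[s,u]).$$
So the loop could not have stopped, a contradiction. ∎

*Proof of Theorem 3.* Apply Proposition 5 to $w=L(\pi)$, once with $\Psi=\Phi$ and once with $\Psi=\neg\Phi$. Call the results $\rho_\Phi$ and $\rho_{\neg\Phi}$, where they exist. By Definition 2, $C$ is a cause exactly when $\rho_{\neg\Phi}$ exists and either $\rho_\Phi$ does not exist or $d(\pi,\rho_{\neg\Phi})<d(\pi,\rho_\Phi)$. ∎

**Lasso-shaped executions.** Since Proposition 5 accepts an arbitrary finite word, it also applies to truncations of an infinite trace.

**Corollary 6.** *Theorem 3 also holds if $\pi$ is given as a lasso $xy^\omega$.*

*Proof.* Infinite paths do not visit $E$. Hence $\Phi=\Box\neg E$, and every execution violating $\Phi$ is finite.

For the Hamming and Levenshtein distances, these executions have distance $\infty$ from $\pi$, so they are never strictly closer than another execution. Thus $C$ is a cause exactly when some execution avoids $C$ and all such executions reach $E$. Graph search decides this.

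For the prefix distance, let $w$ consist of the first $|xy|\cdot|S|+1$ letters of $L(\pi)$, and compute $\rho_\Phi$ and $\rho_{\neg\Phi}$ for $w$. If no computed trace begins with $w$, then no execution avoiding $C$ has such a trace. Each of these executions then has the same distance from $w$ as from $\pi$, and we conclude as in Theorem 3.

Otherwise, take a computed execution whose trace begins with $w$. Two of its first $|w|$ positions carry the same state and correspond to the same position of $xy$. Repeating the segment between them forever yields an execution that avoids $C$ and has trace $L(\pi)$. It has distance $0$ from $\pi$ and satisfies $\Phi$, so $C$ is not a cause. ∎

### 3.3 Relation to the shortest-path proofs

In [11], the prefix distance is handled by iterating sets of states and evaluating temporal formulas. The Hamming distance is handled by weighting a layered system, and its generalization by an unrolled system with extra transitions for shorter and longer paths. For the Levenshtein distance, a product with three kinds of transitions is built, and its paths are translated to and from paths of $\mathcal T$ paired with edit sequences. The argument of [1, Lemma 1] obtains this last correspondence from the composition of weighted transducers and then calls a shortest-distance algorithm. It concerns edit distances between finite words.

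Such a reduction must show that every computed value is achieved by a real path, and that every real path is accounted for. In Proposition 5 the first obligation disappears, because the table contains real paths. The second is one application of Lemma 4. Infinite paths and safety effects need no further construction, since lassos are ordinary table entries. The price is efficiency: the specialized algorithms have better polynomial bounds.

## 4 Counterfactual causality in reachability games

We turn to the results on games listed in [11, Table 1].

### 4.1 $D$-counterfactual causality

**Definition 7** ([11, Def. 11]). Let $\sigma$ be a strategy of a player $\Pi$, let $C$ be a set of non-target vertices, and let $D$ be a distance on strategies. The set $C$ is a *$D$-counterfactual cause* for $\Pi$ losing with $\sigma$ if

1. some $\sigma$-play visits $C$ and is lost by $\Pi$,
2. some strategy of $\Pi$ avoids $C$ on all its plays, and
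3. among the strategies avoiding $C$, all those at minimal $D$-distance from $\sigma$ are winning.

Three distances between strategies $\sigma$ and $\tau$ are considered in [11]:

- $d^H_{\mathit{pref}}$ is the Hausdorff distance between the sets of $\sigma$-plays and $\tau$-plays, for the prefix distance on vertex sequences. Equal plays have distance $0$.
- $d^s_{\mathit{Hamm}}$ is the number of vertices at which $\sigma$ and $\tau$ disagree.
- $d^*$ is the largest number of distinct such vertices on a single $\sigma$-play or $\tau$-play.

The next proof is included for completeness. Its idea, following $\sigma$ for as long as possible, is from [11].

**Theorem 8** ([11, Thm. 12]). *For either player, $d^H_{\mathit{pref}}$-counterfactual causality can be checked in polynomial time.*

*Proof.* Condition 1 is checked by graph search. Let $h(v)$ be the earliest position, counted from $1$, at which $v$ occurs on a $\sigma$-play, or $\infty$ if there is none.

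For a strategy $\tau$, put $m=\min\{h(v)\mid\tau(v)\neq\sigma(v)\}$. If $m=\infty$, the two strategies have the same plays. Otherwise they have the same play prefixes of length at most $m$, and some $\sigma$-play shares no longer prefix with any $\tau$-play. In both cases $d^H_{\mathit{pref}}(\sigma,\tau)=2^{-m}$.

Hence the strategies within distance $2^{-m}$ of $\sigma$ are those of the game $\mathcal G_m$ in which $\Pi$ must follow $\sigma$ wherever $h(v)<m$. With $V$ the vertex set, find the largest $m\in\{1,\dots,|V|,\infty\}$ such that $\Pi$ can avoid $C$ in $\mathcal G_m$. If there is none, condition 2 fails. Otherwise, the closest strategies avoiding $C$ are exactly the strategies of $\mathcal G_m$ that avoid $C$.

Let $W$ be the set of vertices from which $\Pi$ can avoid $C$ in $\mathcal G_m$. All plays of the closest strategies stay in $W$. Conversely, suppose $\Pi$ loses some play of $\mathcal G_m$ inside $W$. This play can be chosen as a simple path or simple lasso. Let $\Pi$ follow it, and choose successors in $W$ at her other non-terminal vertices in $W$. As the opponent cannot leave $W$, this gives a strategy of $\mathcal G_m$ that avoids $C$ and is not winning.

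So condition 3 holds exactly when $\Pi$ loses no play of $\mathcal G_m$ inside $W$, which is checked by graph search. ∎

### 4.2 Explanations and lower bounds

Let $\sigma$ be a non-winning strategy. A set $Y$ of vertices is an *explanation* if some winning strategy differs from $\sigma$ exactly on $Y$. It is *$D$-minimal* if such a strategy can be chosen at minimal $D$-distance from $\sigma$ among all winning strategies [11, Defs. 16, 18].

**Theorem 9.** *Let $D\in\{d^s_{\mathit{Hamm}},d^*\}$. Given a game and a non-winning strategy $\sigma$ of $\mathsf{Reach}$, it is*

1. *NP-hard to decide whether a winning strategy exists within a given $D$-distance of $\sigma$,*
2. *coNP-hard to decide whether a given set is a $D$-minimal explanation,*
3. *NP-hard to decide whether a given set is a $D$-counterfactual cause.*

*These bounds hold for acyclic games with non-target terminal vertices, and also for games with cycles in which only targets are terminal. For $d^s_{\mathit{Hamm}}$, the first problem is NP-complete and the second is coNP-complete.*

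*Proof.* We reduce from vertex cover [7]. Let $H=(X,F)$ be an undirected graph with at least one edge, let $\kappa$ be the least size of a vertex cover, and let $k\le|X|$ be the given bound. Put $m=|F|+k+1$.

Player $\mathsf{Reach}$ owns the initial vertex $r$, the elements of $F$, the elements of $X$, and vertices $p_1,\dots,p_m$. List them in this order as $v_1,\dots,v_N$. Player $\mathsf{Safe}$ owns $q,v_1',\dots,v_N'$ and two terminal vertices $c$ and $z$. There is one target $g$, also written $v_{N+1}$. The edges are
$$r\to q\to e\to x\quad(e\in F,\ x\in e),\qquad x\to g\quad(x\in X),\qquad r\to p_1\to\dots\to p_m\to z,$$
$$v_i\to v_i',\qquad v_i'\to c,\qquad v_i'\to v_{i+1}\qquad(1\le i\le N).$$
The game is acyclic. Let $\sigma(v_i)=v_i'$ for all $i$. The $\sigma$-play $v_1v_1'v_2v_2'\cdots g$ visits every vertex of $\mathsf{Reach}$. Hence $d^*(\sigma,\tau)=d^s_{\mathit{Hamm}}(\sigma,\tau)$ for all $\tau$, and both distances can be treated together.

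A strategy avoids $c$ exactly when it differs from $\sigma$ at every vertex of $\mathsf{Reach}$ that its plays visit. There are two kinds of such strategies.

- Those moving from $r$ to $q$ have all their plays end in $g$. They differ from $\sigma$ at $r$, at every $e\in F$, and at the endpoints they select, which form a vertex cover. Selecting the endpoints from a minimum cover and changing nothing else attains the least distance, $1+|F|+\kappa$.
- Those moving from $r$ to $p_1$ have their only play end in $z$. The least distance is $1+m=1+|F|+(k+1)$, attained by changing exactly $Y=\{r,p_1,\dots,p_m\}$.

The winning strategies are those of the first kind. One exists within distance $1+|F|+k$ exactly when $\kappa\le k$, which proves (1).

The set $\{c\}$ satisfies conditions 1 and 2 of Definition 7. It satisfies condition 3 exactly when the first minimum is strictly smaller than the second, that is, when $\kappa\le k$. This proves (3).

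For (2), make $z$ a target as well. Then both kinds are winning, and $Y$ is a $D$-minimal explanation exactly when $\kappa>k$.

Adding self-loops at the non-target terminal vertices changes none of these arguments, which gives the second class of games.

Finally, let $D=d^s_{\mathit{Hamm}}$. The first problem is in NP because a strategy can be guessed and verified. To test whether a set $Y$ is an explanation, check that each of its vertices belongs to $\mathsf{Reach}$ and has an alternative to the move of $\sigma$. Then solve the game in which the moves of $\sigma$ are forbidden on $Y$ and forced elsewhere. An explanation fails to be minimal exactly when some winning strategy has distance less than $|Y|$, so the second problem is in coNP. ∎

**Remark 10.** Parts (1) and (2) give [11, Thm. 20 and Cor. 21]. Part (3) shows that [11, Thm. 13], which states a polynomial-time check of $d^s_{\mathit{Hamm}}$-causality in acyclic games, would imply P = NP. So would [11, Thm. 22], which states that a $d^*$-closest winning strategy is computable in polynomial time when the game restricted to $\sigma$ is acyclic. In the game above, such a strategy reveals $\kappa$.

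## 5 Conclusion and Outlook

The polynomial-time results of [11] for transition systems follow from one exchange property: a table of paths that cannot be improved by prepending a state is already optimal. The same procedure also settles the case of a lasso-shaped execution. In games, the changes made on different branches can overlap, and this makes causality for $d^s_{\mathit{Hamm}}$ and $d^*$ NP-hard even in acyclic games with non-target terminal vertices.

We have not determined the exact complexity of these two checking problems. It would also be useful to know which other distances on traces satisfy Lemma 4 and allow a polynomial bound on the number of improvements.
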